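\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{\sc Theorem}
\newtheorem{proposition}{\sc Proposition}
\newtheorem{corollary}{\sc Corollary}
\newtheorem{lemma}{\sc Lemma}
\newtheorem{definition}{\sc Definition}
\newtheorem{example}{\sc Example}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cW}{\mathcal W}
\newcommand{\rk}{\operatorname{rank}}

\begin{document}
\title{The Chv\'atal rank of the dual test\\ for random utility models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Koida and Shirai (2024) test a stochastic demand system on $J$ budgets for consistency with random utility by one inequality per subfamily of budgets, and claim that the resulting polytope has Chv\'atal rank zero. The claim fails with three goods. We ask how many rounds of Chv\'atal closure it takes to repair the test. For a fixed number $n\geq3$ of goods, the answer is $\Theta(J^{n+1})$ on a balanced grid, that is, when $n$ linearly independent price vectors are each observed at $J/n$ incomes and any $n$ budgets with different prices meet at a positive bundle. It is $O(J^{n+1}\log J)$ on arbitrary budgets. If the number of goods is unrestricted, the worst case lies between $\Omega(2^J)$ and $O(J2^J)$. We also bound the irrationality that escapes detection. With seven or more goods, the original test can accept a population of which at most a fraction of order $1/J$ is rational, and this order is sharp. After $t$ rounds the undetected irrational share is at most $12J\,2^{-t/(2J)}$. On balanced grids with fixed $n\geq3$, the exponent has the right order for $t$ up to a constant multiple of $J^{n+1}$.
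\end{abstract}

\section{Introduction}

Kitamura and Stoye (2018) describe the stochastic demand systems consistent with a random utility model (RUM) as the mixtures of finitely many rational choice patterns. Koida and Shirai (2024) look for the inequalities that describe the same set. Their proposal, which we call the \emph{dual test}, requires that in each subfamily of budgets the undominated patches receive total probability at least one. They prove that the test is exact for deterministic choices, and claim that it stays exact for stochastic choices because its polytope has Chv\'atal rank zero. For models in which such an extension fails, they suggest using the Chv\'atal closure to discover the missing restrictions.

Their own model turns out to be such a case. With two goods, pairwise restrictions suffice (Hoderlein and Stoye, 2015) and the rank is zero. With three goods, the dual test already accepts a non-rationalizable system on three budgets; see Example \ref{ex1}. This raises two questions. How many rounds of closure lead from the dual test to an exact one? And how much irrationality can a population hide after a given number of rounds?

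We answer both, up to constants in the rank and in the rate of decay, for \emph{balanced grids}. These consist of $n$ linearly independent price vectors for $n$ goods, each observed at $J/n$ incomes, such that any $n$ budgets with different prices meet at a positive bundle. For fixed $n\geq3$, the rank is $\Theta(J^{n+1})$. No family of $J$ budgets in $n$ goods is worse by more than a factor $O(\log J)$. Apart from polynomial factors, the undetected irrational share after $t$ rounds is $\exp(-\Theta(t/J))$ until $t$ reaches the order of the rank. When the number of goods is unrestricted, we determine the worst rank up to a factor $O(J)$: it is exponential in $J$. We also show that passing the original test certifies a rational share of $1/J$, and that with seven or more goods it may certify no more than a constant times this.

The closest earlier work lies outside economics. If the budgets that dominate a patch are read as the parents of a node, the inequalities of Koida and Shirai are the \emph{cluster inequalities} of Jaakkola, Sontag, Globerson and Meila (2010) for learning Bayesian networks. In that literature they are known not to define an integral polytope (Cussens, J\"arvisalo, Korhonen and Bartlett, 2017), and the inequality behind Example \ref{ex1} appears in Bartlett and Cussens (2013). So we do not claim the non-integrality as new. To our knowledge, no lower bound on the rank that grows with $J$ has been given in either literature. The general upper bound of Eisenbrand and Schulz (2003) yields only $O(J^{2n}\log J)$ here. Our exponential bounds also apply to the full cluster relaxation on $J$ nodes.

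The proofs borrow several ideas. The description of rational types by paths is due to Chang, Saito and Zhu (2026), who extend Fiorini (2004). The link between valid inequalities and supermodular functions is from Cussens, Haws and Studen\'y (2017). Our upper bounds adapt the bit scaling of Eisenbrand and Schulz to a product of simplices. Our lower bound tracks a point through successive closures, as in Chv\'atal, Cook and Hartmann (1989), and uses the insight of Rothvo\ss{} and Sanit\`a (2017) that progress is slow near a face whose normal vectors are hard to approximate by integer vectors. Rothvo\ss{} and Sanit\`a design a polytope for this purpose. Our main task is to find such a face in the given RUM polytope, without adding goods and without losing more than a constant factor.

Section 2 sets up the model. Section 3 states the bounds on the rank, illustrates them and proves them. Section 4 does the same for the weight on rational types, and Section 5 concludes. The construction behind the lower bound is in the Appendix.

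\section{Rationalizability and Chv\'atal closure}

There are $n\geq2$ goods and $J\geq2$ distinct budgets $B_j=\{y\in\mathbb R^n_+:p_j\cdot y=1\}$, with $p_j\in\mathbb R^n_{++}$. As in Koida and Shirai (2024), intersections of budgets are chosen with probability zero and are discarded. A bundle $y\in B_j$ is \emph{dominated} by budget $l$ if $p_l\cdot y<1$. A \emph{patch} of $B_j$ is a maximal nonempty set of bundles on $B_j$ with the same dominating budgets. Let $I$ be the total number of patches.

A \emph{stochastic demand system} is a vector $\pi\in\mathbb R_+^I$ whose entries sum to one on each budget. Let $\Pi$ be the set of these vectors. Its integer points, the \emph{types}, choose one patch from each budget. A type is \emph{rational} if it obeys the strong axiom of revealed preference. Equivalently, the budgets can be listed so that each chosen patch is dominated only by earlier budgets. Let $\cA^*$ be the set of rational types and $\cR$ its convex hull.

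\setcounter{theorem}{-1}
\begin{theorem}[Kitamura and Stoye, 2018]
A stochastic demand system $\pi$ is rationalizable by a RUM if and only if $\pi\in\cR$.
\end{theorem}

For a nonempty set $\cJ$ of budgets, let $\xi^\cJ\in\{0,1\}^I$ indicate the patches that are \emph{undominated in} $\cJ$, that is, that lie on a budget in $\cJ$ and are dominated by no budget in $\cJ$. The dual test accepts the polytope
\[
\cP=\{\pi\in\Pi:\ \xi^\cJ\cdot\pi\geq1\text{ for all nonempty }\cJ\}.
\]
The inequalities for singletons hold on all of $\Pi$. By Lemma 1 of Koida and Shirai (2024), the integer points of $\cP$ are exactly the rational types.

The \emph{Chv\'atal closure} of a rational polytope $\cQ\subset\mathbb R^I$ is
\[
\cQ^{(1)}=\Big\{\pi\in\cQ:\ \xi\cdot\pi\geq\big\lceil\min_{\pi'\in\cQ}\xi\cdot\pi'\big\rceil\text{ for all }\xi\in\mathbb Z^I\Big\}.
\]
Let $\cQ^{(t)}$ be the result of $t$ such \emph{rounds}, with $\cQ^{(0)}=\cQ$. Each $\cQ^{(t)}$ is a rational polytope with the same integer points as $\cQ$, and
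\begin{equation}\label{face}
\mathcal F^{(t)}=\cQ^{(t)}\cap\mathcal F\quad\text{for every face }\mathcal F\text{ of }\cQ
\end{equation}
(Schrijver, 1980). The \emph{rank} of $\cP$ is the least $t$ for which $\cP^{(t)}=\cR$.

Finally, let $P(\pi)$ be the largest weight on rational types in a representation of $\pi$ as a mixture of types. Thus $\pi\in\cR$ exactly when $P(\pi)=1$. A nonnegative vector with the same mass on every budget is a nonnegative combination of types. So $P(\pi)$ is the maximum of $\sum_{a\in\cA^*}\tau_a$ subject to $\tau\geq0$ and $\sum_{a\in\cA^*}\tau_aa\leq\pi$, and by duality
\begin{equation}\label{dual}
P(\pi)=\min_{w\in\cW}w\cdot\pi,\qquad \cW=\{w\geq0:\ w\cdot a\geq1\text{ for all }a\in\cA^*\}.
\end{equation}
Truncating the entries of a minimizer at one gives another minimizer.

\section{The rank of the dual test}

\subsection{Bounds on the number of rounds}

\begin{definition}
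A grid family with sides $L_1,\dots,L_n\geq1$ is given by linearly independent vectors $q_1,\dots,q_n\in\mathbb R^n_{++}$ and incomes $\omega_{d1}>\dots>\omega_{dL_d}>0$ for each $d$. Its budgets are $\{y\geq0:q_d\cdot y=\omega_{di}\}$, and any $n$ of them with different $d$ must meet at a strictly positive bundle. We put $N=\prod_d(L_d+1)$. The family is balanced if all its sides are equal.
\end{definition}

Any linearly independent positive prices give a grid family with any sides: take the incomes close to $q_d\cdot y^0$ for some positive bundle $y^0$.

\begin{theorem}\label{main}
\emph{(a)} For every family of budgets, $\rk\cP\leq J(I\log_2J+5)$.

\emph{(b)} For every grid family, $\rk\cP\leq3JN$.

\emph{(c)} There are absolute constants $L_0$ and $c>0$ such that $\rk\cP\geq cLN$ for every grid family with $n\geq3$ and $L_1=L_2=L_3=L\geq L_0$.
\end{theorem}

\begin{corollary}\label{cor}
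\emph{(a)} Fix $n\geq3$. As $J\to\infty$, the rank is $\Theta(J^{n+1})$ on balanced grid families and $O(J^{n+1}\log J)$ on all families.

\emph{(b)} The largest rank among families of $J$ budgets, in any number of goods, is $\Omega(2^J)$ and at most $3J2^J$. It is attained by the grid family with $n=J$ and all sides equal to one.
\end{corollary}

In the last family, every set of other budgets is the dominating set of a patch of $B_j$. Its polytope $\cP$ is therefore the full cluster relaxation on $J$ nodes.

\subsection{Numerical examples}

\begin{example}\label{ex1}\upshape
Take $p_1=(\frac12,\frac14,\frac14)$, $p_2=(\frac14,\frac12,\frac14)$ and $p_3=(\frac14,\frac14,\frac12)$, as in Example 4 of Koida and Shirai (2024). The budgets meet at $(1,1,1)$ and form a grid family with sides one. On each budget, let $\pi$ put probability $1/2$ on the patch dominated by neither other budget, and $1/2$ on the patch dominated by both. Then $\xi^\cJ\cdot\pi=|\cJ|/2\geq1$ whenever $|\cJ|\geq2$, so $\pi\in\cP$. A rational type chooses at most one doubly dominated patch, but these patches have total probability $3/2$. Hence $\pi\notin\cR$, contrary to Theorem 1 of that paper.

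One round removes $\pi$. Half the sum of the three pairwise inequalities, with its coefficients rounded up, says that the other nine patches have total probability at least $3/2$. The closure raises this to $2$. Rounding up the coefficients uses $\pi\geq0$. The proof of Koida and Shirai misses this cut because it combines only the vectors $\xi^\cJ$.
\end{example}

\begin{example}\upshape
Keep these prices and observe each at $L$ incomes close to one. Then $J=3L$ and $I=3L(L+1)^2$. For $L\geq L_0$, the rank lies between $cL(L+1)^3$ and $9L(L+1)^3$. It thus exceeds the number of patches by a factor of order $J$.
\end{example}

\subsection{Potentials and the proof of Theorem \ref{main}}

For a grid family, let $G=\prod_d\{0,\dots,L_d\}$, with largest point $\top$ and unit vectors $\iota_d$. A patch on the budget with income $\omega_{di}$ is dominated by the $x_{d'}$ richest budgets with prices $q_{d'}$, for each $d'$, where $x\in G$ and $x_d=i-1$. Every such $x$ occurs, because the image of $\mathbb R^n_{++}$ under $y\mapsto(q_d\cdot y)_d$ is an open convex set containing all the points $(\omega_{di_d})_d$. We identify this patch with the \emph{edge} of $G$ from $x$ to $x+\iota_d$.

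Write $e'\preceq e$ if the two edges belong to the same budget and their starting points satisfy $x'\leq x$. A \emph{path} runs from $0$ to $\top$ along edges, and so contains one edge of each budget. For $F:G\to\mathbb R$, let $\Delta F(e)$ be the increment of $F$ along $e$.

\begin{lemma}\label{pot}
Consider a grid family.

\emph{(a)} A type is rational if and only if it arises from a path by replacing each edge $e$ with some $e'\preceq e$.

\emph{(b)} The inequality $\xi\cdot a\geq\beta$ holds on $\cA^*$ if and only if there is a potential $F:G\to\mathbb R$ with $F(0)=0$, $F(\top)=\beta$ and $\xi_{e'}\geq\Delta F(e)$ whenever $e'\preceq e$. If $\xi$ and $\beta$ are integral, $F$ can be chosen integral.
\end{lemma}

\begin{proof}
A list of budgets witnessing rationality puts those with the same $q_d$ in order of decreasing income, so it is a path. A choice $e'$ is dominated only by earlier budgets exactly when $e'\preceq e$ for the corresponding edge $e$ of the path. This proves (a), and summing along a path gives the ``if'' part of (b). Conversely, give $e$ the length $\min_{e'\preceq e}\xi_{e'}$, and let $F(x)$ be the shortest distance from $0$ to $x$. Then $F(\top)\geq\beta$ by (a). No edge leaves $\top$, so we may lower $F(\top)$ to $\beta$.
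\end{proof}

The next lemma says that each binary digit of an inequality costs at most $2J$ rounds.

\begin{lemma}\label{bits}
For any family of budgets, if $\xi\in\{0,\dots,2^s-1\}^I$ and $\xi\cdot a\geq\beta$ on $\cA^*$, then $\xi\cdot\pi\geq\beta$ on $\cP^{(t)}$ for all $t\geq J(2s+3)$.
\end{lemma}

\begin{proof}
We use the following observation. If no point of a rational polytope $\cQ\subset\Pi$ is deterministic on budget $j$, then $\cQ^{(1)}=\emptyset$. Indeed, each coordinate on that budget has maximum below one, so it vanishes on $\cQ^{(1)}$.

Let $\alpha$ fix the choices on all but $f$ budgets, and let $\cP_\alpha$ be the corresponding face of $\cP$. If $\cP_\alpha$ contains no type, the observation, (\ref{face}) and induction on $f$ give $\cP_\alpha^{(f)}=\emptyset$. So these faces are gone after $J$ rounds.

For the other $\alpha$, let $\xi^r=\lfloor\xi/2^{s-r}\rfloor$, and let $\beta^r_\alpha$ be the minimum of $\xi^r\cdot a$ over the types in $\cP_\alpha$. For $1\leq r\leq s$ and $0\leq g\leq J$, and for $r=g=0$, we claim that
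\[
\xi^r\cdot\pi\geq\beta_\alpha^r-g\ \text{ on }\cP_\alpha^{(t)}\quad\text{whenever }t\geq J+2(f+rJ-g).
\]
The case $(f,r,g)=(J,s,0)$ is the lemma. The claim is trivial if $f=0$ or $r=0$. We use induction on $f$, then on $r$, then downward on $g$.

The case $(r,J)$ follows from $(r-1,0)$, since $\xi^r\geq2\xi^{r-1}$ and $\beta_\alpha^r\leq2\beta_\alpha^{r-1}+J$. For $g<J$, put $\cQ=\cP_\alpha^{(t-2)}$ and choose a budget $j$ not fixed by $\alpha$. By the case $g+1$, we have $\xi^r\cdot\pi\geq\beta^r_\alpha-g-1$ on $\cQ$. By the case $f-1$, the points of $\cQ$ that are deterministic on $j$ satisfy $\xi^r\cdot\pi\geq\beta^r_\alpha-g$, as fixing a choice cannot lower the minimum. Hence the face of $\cQ$ on which $\xi^r\cdot\pi=\beta^r_\alpha-g-1$ has empty closure. By (\ref{face}), the minimum on $\cQ^{(1)}$ exceeds $\beta^r_\alpha-g-1$, and one more round proves the claim.
\end{proof}

\subsubsection*{Proof of parts (a) and (b)}

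Suppose that for every $\pi$, problem (\ref{dual}) has a minimizer $w$ whose entries have a common denominator $D<2^s$. After truncation, Lemma \ref{bits} applies to $Dw$. It gives $P(\pi)=1$ on $\cP^{(t)}$ for $t=J(2s+3)$, so the rank is at most this number.

For (a), take a minimizing vertex of $\cW$. It solves a nonsingular $0/1$ system with at most $J$ ones in each row. Cramer's rule and Hadamard's inequality give $D\leq J^{I/2}$, so we can take $s\leq\frac I2\log_2J+1$.

For (b), put $w^F_{e'}=\max\{0,\max_{e\succeq e'}\Delta F(e)\}$. By Lemma \ref{pot}, $P(\pi)$ is the minimum of $w^F\cdot\pi$ subject to $F(0)=0$ and $F(\top)=1$. Cut this affine space by the hyperplanes $\Delta F(e)=0$, and by the hyperplanes $\Delta F(e)=\Delta F(e')$ for distinct edges of one budget. The closed regions contain no lines, and on each of them the objective is affine and nonnegative. So the minimum is attained at a vertex. This vertex solves an integer system with two unit rows and $N-2$ rows of Euclidean norm at most two.\footnote{Haiman and Yao (2023) give a related bound for extreme supermodular set functions.} Hence $D\leq2^{N-2}$, and the rank is at most $J(2N+1)\leq3JN$. \qed

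\subsubsection*{Proof of part (c)}

Let $L_1=L_2=L_3=L$, and call the directions $1,2,3$ \emph{inner}. A \emph{square} is a pair $Q=(e^-,e^+)$ of edges in an inner direction, where $e^+$ is $e^-$ shifted by a unit vector in any other direction. Thus $e^-\preceq e^+$. Put
\[
\Delta^2F(Q)=\Delta F(e^+)-\Delta F(e^-).
\]
A function $F$ is \emph{supermodular} if all its mixed second differences are nonnegative, or equivalently if $\Delta F(e')\leq\Delta F(e)$ whenever $e'\preceq e$. The following lemma, proved in the Appendix, is the core of the argument.

\begin{lemma}\label{core}
There is an absolute constant $\delta\in(0,1)$ such that, whenever $L$ exceeds an absolute constant, there are a function $F^*:G\to[0,N^5]$, a set $Z$ of squares and a square $Q_0$ with these properties.
\begin{enumerate}
\item[(i)] $F^*$ is supermodular, $\Delta^2F^*=0$ on $Z$, and $\Delta^2F^*(Q_0)=1$.
\item[(ii)] Each edge occurs in $Z$ at most three times as $e^-$ and at most three times as $e^+$.
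\item[(iii)] Let $F:G\to\mathbb Z$ and $E(F)=\sum_{Q\in Z}|\Delta^2F(Q)|$. If $E(F)\leq\delta N$, then
\[
|\Delta^2F(Q_0)|\leq136E(F)\quad\text{or}\quad|\Delta^2F(Q_0)|\geq2^{\delta N}.
\]
\end{enumerate}
\end{lemma}

Part (c), with $c=\delta^2/72$, is then immediate from the next lemma.

\begin{lemma}\label{survive}
Let $\gamma=\delta(L+1)/36$. There is an absolute constant $L_0$ such that, if $L\geq L_0$ and $0\leq t\leq\gamma\delta N/2$, some $\pi\in\cP^{(t)}$ has $1-P(\pi)\geq N^{-7}\exp(-t/\gamma)$.
\end{lemma}

\begin{proof}
\emph{A base point.} The grid has $3N/(L+1)$ lines in inner directions. Extend each line to a path, and form four rational types from it. The first is the path itself. For $i=1,2,3$, another is obtained by replacing each edge $e$ of the line with the edge $e^-$ of the $i$th square in $Z$ having $e^+=e$, if there is one. Let $\bar\pi$ be the average of these $M=12N/(L+1)$ types, counted with multiplicity. Write $Q_0=(e_0^-,e_0^+)$, and let $v\in\mathbb Z^I$ be $1$ at $e_0^+$, $-1$ at $e_0^-$ and zero elsewhere.

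Let $\xi\cdot a\geq\beta$ be an integral inequality valid on $\cA^*$, with an integral potential $F$. Put $S=M(\xi\cdot\bar\pi-\beta)$, which is a nonnegative integer, and $\sigma(e,e')=\xi_{e'}-\Delta F(e)\geq0$ for $e'\preceq e$. For each of our types, $\xi\cdot a-\beta$ is the sum of the corresponding $\sigma(e,e')$ along its path. Therefore
\[
S\geq\sum_{e\text{ inner}}\sigma(e,e)+\sum_{(e^-,e^+)\in Z}\sigma(e^+,e^-).
\]
Since $\Delta^2F(Q)=\sigma(e^-,e^-)-\sigma(e^+,e^-)$, property (ii) gives $E(F)\leq3S$. Also
\[
|\xi\cdot v-\Delta^2F(Q_0)|=|\sigma(e_0^+,e_0^+)-\sigma(e_0^-,e_0^-)|\leq S.
\]
Property (iii) now shows that
\begin{equation}\label{gap}
S\leq\delta N/3\quad\Longrightarrow\quad|\xi\cdot v|\leq409S\ \text{ or }\ |\xi\cdot v|\geq2^{\delta N-1}.
\end{equation}

\emph{Survival.} Let $\theta_t=N^{-1}(1+1/\gamma)^{-t}\geq N^{-1}\exp(-t/\gamma)$. Because $\ln2>1/2$ and $\gamma+1\leq N$, we can choose $L_0$ so that
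\[
409M\leq N\quad\text{and}\quad\theta_t2^{\delta N-1}\geq\gamma+1\ \text{ for }0\leq t\leq\gamma\delta N/2.
\]
We show by induction that $\bar\pi+\theta_tv\in\cP^{(t)}$ in this range.

The vector $v$ preserves the mass of each budget. Every inequality defining $\cP$, including nonnegativity, has $|\xi\cdot v|\leq1$. If its $S$ is zero, then $\xi\cdot v=0$ by (\ref{gap}). Otherwise its slack at $\bar\pi$ is at least $1/M\geq\theta_0$. This settles $t=0$.

For the inductive step, take $\xi\in\mathbb Z^I$ and $\beta=\lceil\min_{\cP^{(t)}}\xi\cdot\pi\rceil$. This inequality is valid on $\cA^*$. With $\lambda=S/M$, the hypothesis gives $\lambda+\theta_t\,\xi\cdot v>-1$, and we need $\lambda+\theta_{t+1}\,\xi\cdot v\geq0$. We may assume $\xi\cdot v<0$. If $\lambda\geq\gamma$, then
\[
\lambda+\theta_{t+1}\,\xi\cdot v=\frac{\lambda+\gamma(\lambda+\theta_t\,\xi\cdot v)}{\gamma+1}\geq0.
\]
If $\lambda<\gamma$, then $S<\delta N/3$ and (\ref{gap}) applies. Its second alternative would give $\lambda+\theta_t\,\xi\cdot v<-1$. So $|\xi\cdot v|\leq409M\lambda\leq N\lambda$, and the inequality follows from $\theta_{t+1}\leq1/N$.

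\emph{Irrationality.} Define $\varphi(\pi)=\sum_e\pi_e\Delta F^*(e)-F^*(\top)+F^*(0)$. By (i) and Lemma \ref{pot}(a), this affine function is nonpositive on $\cA^*$ and vanishes on our $M$ types. It is at most $(J+1)N^5\leq N^6$ on any type. Hence $\varphi(\pi)\leq N^6(1-P(\pi))$ for all $\pi\in\Pi$. Since $\varphi(\bar\pi+\theta_tv)=\theta_t$, the lemma follows.
\end{proof}

\subsubsection*{Proof of Corollary \ref{cor}}

Each budget has at most $\sum_{i<n}\binom{J-1}{i}\leq J^{n-1}$ patches, so $I\leq J^n$. A balanced grid has $L=J/n$ and $N=(L+1)^n$. This gives (a).

For (b), label a patch by its budget and its dominating set. The vectors $\xi^\cJ$ depend only on these labels. So the polytope of any family of $J$ budgets is a face of the polytope of the grid with $n=J$ and sides one, obtained by setting the absent patches to zero. By (\ref{face}), that grid has the largest rank, and it has $N=2^J$. For the lower bound, apply Theorem \ref{main}(c) with three sides equal to $L_0$, taken to be an integer, and $J-3L_0$ sides equal to one. \qed

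\section{Implications for the weight on rational types}

\subsection{The share that escapes detection}

A large rank would matter little if the wrongly accepted systems were always almost rationalizable. We therefore consider
\[
\eta_t=\max_{\pi\in\cP^{(t)}}\big(1-P(\pi)\big).
\]
This is the largest share of a population that can be necessarily irrational while the population passes the test after $t$ rounds. Theorem 2 of Koida and Shirai (2024) would imply $\eta_0=0$. In fact $\eta_0$ can be close to one.

\begin{proposition}\label{zero}
For every family of budgets, $P(\pi)\geq1/J$ on $\cP$. There is an absolute constant $C$ such that, for every $n\geq7$ and all large $J$, some family of $J$ budgets in $n$ goods has a system $\pi\in\cP$ with $P(\pi)\leq C/J$.
\end{proposition}

\begin{theorem}\label{rate}
\emph{(a)} For every family of budgets and every $t\geq0$, $\eta_t\leq12J\,2^{-t/(2J)}$.

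\emph{(b)} There are absolute constants $c,C>0$ such that, for the grid families of Theorem \ref{main}(c), $\eta_t\geq N^{-7}\exp(-Ct/L)$ whenever $0\leq t\leq cLN$.
\end{theorem}

On balanced grids with fixed $n\geq3$, it follows that $\log(1/\eta_t)=\Theta(t/J)$ for $t$ between suitable constant multiples of $J\log J$ and $J^{n+1}$. In that range, halving the undetected share takes on average a number of rounds of order $J$.

\subsection{A numerical example}

\setcounter{example}{0}
\begin{example}[continued]\upshape
A rational type supported on the patches used by $\pi$ chooses at least two patches dominated by no budget. These patches have total probability $3/2$, so $P(\pi)\leq3/4$. Equality holds: put weight $1/4$ on each of the three such types with exactly one doubly dominated choice, and $1/4$ on the type with three. A quarter of this population must be irrational, although it passes the dual test.
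\end{example}

\subsection{Proofs of Proposition \ref{zero} and Theorem \ref{rate}}

\subsubsection*{Proof of Proposition \ref{zero}}

Let $\pi\in\cP$ and $w\in\cW$. For each nonempty $\cJ$, the inequality $\xi^\cJ\cdot\pi\geq1$ shows that some patch undominated in $\cJ$ has weight at most $w\cdot\pi$. Start with all budgets, choose such a patch, delete its budget and repeat. The result is a rational type $a$ with $1\leq w\cdot a\leq Jw\cdot\pi$. By (\ref{dual}), $P(\pi)\geq1/J$.

For the second statement, let $z_j=j/(J+1)$, and give $p_j$ the entries $\binom{n-1}{i}z_j^i(1-z_j)^{n-1-i}$ for $0\leq i<n$. Then $p_j\cdot y-1=h(z_j)$ for a polynomial $h$ that depends only on $y$. As $y$ ranges over a neighborhood of $(1,\dots,1)$, $h$ ranges over a neighborhood of zero among the polynomials of degree below $n$. For a set $T$ of at most two budgets other than $j$, take a small positive multiple of
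\[
(z-z_j)^2\prod_{l\in T}\Big((z-z_l)^2-\frac1{2(J+1)^2}\Big).
\]
This has degree at most six. It shows that $B_j$ has a patch with dominating set $T$.

Let $r=\lfloor10^{-6}J\rfloor\geq1$. A standard union bound gives sets $\Gamma_j$, each of six budgets other than $j$, such that
\begin{equation}\label{sparse}
\sum_{j\in\cJ}|\Gamma_j\cap\cJ|\leq\tfrac32|\cJ|\quad\text{whenever }|\cJ|\leq r.
\end{equation}
Indeed, draw the sets independently and uniformly. If $|\cJ|=i$, each of the $6i$ relevant draws falls in $\cJ$ with conditional probability at most $2i/J$. So (\ref{sparse}) fails with probability at most
\[
\sum_{i=1}^r\binom Ji2^{6i}(2i/J)^{3i/2}\leq\sum_{i=1}^r\big(493\sqrt{i/J}\,\big)^i<1.
\]

On $B_j$, let $\pi$ put probability $1/r$ on the patch with $T=\emptyset$, and spread the rest evenly over the patches with $T\subset\Gamma_j$ and $|T|=2$. If $|\cJ|\geq r$, the patches with $T=\emptyset$ give $\xi^\cJ\cdot\pi\geq1$. Each member of $\Gamma_j$ dominates the choice on $B_j$ with probability at most $1/3$. So for $2\leq|\cJ|\leq r$, (\ref{sparse}) gives $\xi^\cJ\cdot\pi\geq|\cJ|/2\geq1$. Thus $\pi\in\cP$.

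Now take a rational type supported on these patches, and apply (\ref{sparse}) to the first $r$ budgets in a list witnessing its rationality. At most $3r/4$ of them can have $|T|=2$. Hence the type chooses at least $r/4$ patches with $T=\emptyset$. These patches have total probability $J/r$, so $P(\pi)\leq4J/r^2=O(1/J)$. \qed

\subsubsection*{Proof of Theorem \ref{rate}}

Part (b) is Lemma \ref{survive}. Part (a) is trivial for $t<5J$. Otherwise let $s=\lfloor(t/J-3)/2\rfloor\geq1$ and $\pi\in\cP^{(t)}$, and take a minimizer $w\in[0,1]^I$ in (\ref{dual}). Lemma \ref{bits} applies to $\xi=\lceil2^{s-1}w\rceil$ and $\beta=2^{s-1}$. It gives
\[
2^{s-1}P(\pi)+J\geq\xi\cdot\pi\geq2^{s-1}.
\]
Hence $1-P(\pi)\leq J2^{1-s}\leq12J\,2^{-t/(2J)}$. \qed

\section{Conclusion}

Chv\'atal closure does turn the dual test into an exact test for RUMs, but on balanced grids with a fixed number $n\geq3$ of goods it needs $\Theta(J^{n+1})$ rounds. This cost belongs to the rounding procedure. On the same budgets, Lemma \ref{pot} gives a linear program of polynomial size for $P(\pi)$, once the potential is admitted as an auxiliary variable.

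Our results are asymptotic. The constants in the lower bounds are very poor, and they say little about small designs. We have left a factor $\log J$ for arbitrary budgets with fixed $n$, and a factor $J$ when $n$ is unrestricted. We also do not know the smallest value of $P$ on $\cP$ for three to six goods.

\section*{Appendix}
\subsection*{Proof of Lemma \ref{core}}

For $b\in\{0,1\}^k$, consider the system
\begin{equation}\label{chain}
u_0=0,\qquad w_i=w_{i-1},\qquad3u_i=u_{i-1}+b_iw_{i-1}\qquad(1\leq i\leq k).
\end{equation}
Its solution with $w_0=1$, the \emph{reference solution}, has all entries in $[0,1]$. For arbitrary $(u,w)$, let $D_b(u,w)$ be the sum of the absolute residuals of the $2k+1$ equations. We first choose $b$ so that no integer vector of intermediate size nearly solves (\ref{chain}). We then encode the system, with $k$ proportional to $N$, in the vanishing second differences of a supermodular function.\footnote{The encoding is in the spirit of De Loera and Onn (2006), who represent linear systems by the line sums of three-way arrays. Here each line must carry many equations.}

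\begin{lemma}\label{arith}
For each $k\geq5$ there is $b\in\{0,1\}^k$ such that every integral $(u,w)$ with $D=D_b(u,w)\leq k/100$ satisfies $|w_0|\leq8D$ or $|w_0|\geq2^{k/4}$.
\end{lemma}

\begin{proof}
Suppose $b$ fails, and change signs so that a witness has $8D<w_0<2^{k/4}$. Then $|3u_i-u_{i-1}-b_iw_0|\leq D$ for all $i\geq1$, and by induction $-D\leq u_i\leq w_0/2+D$. If $b_i=0$, then $3u_i\leq w_0/2+2D$. If $b_i=1$, then $3u_i\geq w_0-2D$. So $b_i=1$ exactly when $u_i>w_0/4$.

Consequently, $b$ can be recovered from $w_0$, $u_k$ and the $2k$ signed residuals with $i\geq1$. First compute all the $w_i$, and then $b_k,u_{k-1},b_{k-1},\dots$ in turn. There are fewer than $2^{k/2+1}$ possible pairs $(w_0,u_k)$. Since $\sum_{i\in\mathbb Z}32^{-|i|}=33/31$, there are at most $32^{k/100}(33/31)^{2k}\leq2^{k/4}$ possible residual vectors. Hence fewer than $2^k$ sequences fail.
\end{proof}

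The next lemma lets us use the directions beyond the third.

\begin{lemma}\label{snake}
The points of any grid $G'$ can be listed as $z_1,\dots,z_{|G'|}$, with consecutive points adjacent, so that the following holds for $\epsilon=0,1$. Some $\psi_\epsilon:G'\to\{0,\dots,|G'|-1\}$ is constant on the edges $\{z_h,z_{h+1}\}$ with $h\equiv\epsilon\pmod2$, and strictly increases along all other edges.
\end{lemma}

\begin{proof}
Say that these edges have parity $\epsilon$. No point meets two edges of the same parity. The lemma is trivial for a single point. Given a list for $G'$, list $G'\times\{0,\dots,L'\}$ by running through the copies of $G'$ alternately forward and backward. Successive copies are mirror images about the edge joining them, so each inherits the parities of $G'$.

Let $\phi_z(i)$ count the edges between $(z,0)$ and $(z,i)$ that do not have parity $\epsilon$, and take the function $(L'+1)\psi_\epsilon(z)+\phi_z(i)$. It behaves as required in the new direction. If $\{z,z'\}$ has parity $\epsilon$ in $G'$, no new edge above $z$ or $z'$ has that parity, so $\phi_z(i)=\phi_{z'}(i)=i$. Along any other edge of $G'$, the first term rises by at least $L'+1$ and the second falls by at most $L'$.
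\end{proof}

We now prove Lemma \ref{core}. Write $G=\{0,\dots,L\}^3\times G'$, where $G'$ is a single point if $n=3$. Each $z\in G'$ indexes a \emph{copy} of the inner cube. Put
\[
K=960,\qquad m=\lfloor L/(6K)\rfloor,\qquad H=m|G'|,\qquad k=m^2H-1.
\]
For large $L$ we have $k\geq5$ and $k\geq c_0N$, with an absolute $c_0\in(0,1)$. Let $\delta=c_0/1700$, and take $b$ from Lemma \ref{arith}.

\medskip\noindent
\emph{(Step 1: arranging the system in layers.)} List the \emph{sites} $\{1,\dots,m\}^2$ so that consecutive ones are adjacent, numbering them from zero. For $i=hH+r$ with $0\leq r<H$, put $u_i$ and $w_i$ at site number $h$. Their \emph{layer} is $r$ if $h$ is even, and $H-r$ if $h$ is odd. For $i\geq1$, give the two equations with index $i$ the site of $u_{i-1}$. From now on ``equation'' refers to these, with $3u_i$ written as $u_i+u_i+u_i$.

Each equation equates a sum of variables in one layer with a sum of variables in the next. Their sites differ from its own by at most one in each coordinate. A site has at most two variables in each layer, and at most two equations between consecutive layers. Each variable occurs at most four times in all.

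Give the copy $z_h$ of Lemma \ref{snake} the layers $(h-1)m,\dots,hm$ and the equations between them. Number these layers as \emph{levels} $0,\dots,m$, in increasing order for odd $h$ and in decreasing order for even $h$. The layer shared by $z_h$ and $z_{h+1}$ then has level $m$ in both if $h$ is odd, and level $0$ in both if $h$ is even.

\medskip\noindent
\emph{(Step 2: the layout in one copy.)} We call the third coordinate \emph{time} and denote it here by $t$. A \emph{cell} $y\in\{1,\dots,L\}^2$ is the unit square in directions $1,2$ with upper right corner $y$. It lies in column $y_1$ and row $y_2$. \emph{Block} number $i$ consists of the coordinates $Ki+1,\dots,Ki+K$.

Between consecutive levels, add at each site a \emph{spare}, which will absorb unused cells and imposes no equation. Give each variable, equation and spare a color $\chi\in\{0,\dots,191\}$ that encodes its site modulo $8$ and one of three kinds. The first two kinds distinguish $u$ from $w$, and likewise the two equations at a site. The third is reserved for spares.

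For a variable with site $\rho$, level $\ell$ and color $\chi$, put $o=K\rho+(4K(m-\ell)+5\chi)(1,1)$. For $i=1,\dots,4$, its $i$th \emph{entry} and \emph{exit} cells are
\[
o+(i+1,5-i)\qquad\text{and}\qquad o+(i,5-i).
\]
An equation or spare with site $\rho$ and color $\chi$, between levels $\ell$ and $\ell+1$, receives the row
\[
K\big(\rho_2+4(m-\ell)-2\big)+5\chi+1.
\]
For each occurrence of a variable in that equation, assign to the equation a separate cell of the variable: an exit cell if its level is $\ell$, and an entry cell if its level is $\ell+1$. Assign the remaining exit cells of level $\ell$ and entry cells of level $\ell+1$ to the spare at their own site. The \emph{shadow} of an assigned cell is the cell in the same column and in the assigned row.

The following cells are \emph{occupied}, each labeled by its variable.
\begin{center}
\begin{tabular}{ll}
time $4\ell+1$ & the entry cells of level $\ell$\\
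time $4\ell+2$ & the exit cells of level $\ell$\\
time $4\ell+3$ $(\ell<m)$ & the shadows of the exit cells of level $\ell$\\
time $4\ell+4$ $(\ell<m)$ & the shadows of the entry cells of level $\ell+1$
\end{tabular}
\end{center}
Nothing is occupied at time $0$ or after time $4m+2$. The layout fits in the cube, since $K(5m+1)\leq L$ and $4m+3\leq L$.

In the transition from $t$ to $t+1$, call the cells occupied at $t$ \emph{old} and those occupied at $t+1$ \emph{new}. We join them by intervals of cells, called \emph{segments}.
\begin{enumerate}
\item[(A)] For $t=4\ell+1$ and each variable, join exit $i$ to entry $i$ horizontally ($i\leq4$), and exit $i+1$ to entry $i$ vertically ($i\leq3$).
\item[(B)] For $t=4\ell+2$ and $t=4\ell+4$, with $\ell<m$, join each exit or entry cell involved to its shadow vertically.
\item[(C)] For $t=4\ell+3$, with $\ell<m$, and each equation, take the shortest horizontal interval containing its shadows.
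\end{enumerate}

Consider a row or column along which a segment runs in a given transition. We claim that \emph{the segments along it are disjoint, that they account for all its old and new cells, and that in each segment the new cells have smaller coordinates than the old ones.}

In (A), different variables use disjoint $5\times5$ tiles. Every old or new cell is in a horizontal segment. Every such cell in a column congruent to $2$, $3$ or $4$ modulo $5$ is in a vertical segment, and the other columns have no segments. The order is clear from the coordinates.

In (B), every old or new cell is an end of a segment. An assigned row lies one to three blocks below its exit cells and one to three blocks above its entry cells, which gives the order. A column determines $\rho_1$, $\chi$ and $i$ for the variable's cell. So two segments in one column come from variables whose $\rho_2$ differ by a nonzero multiple of $8$, and they are disjoint. In particular, the shadows at a given time are distinct.

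In (C), a row determines $\rho_2$ and $\chi$, so the row of an equation contains no shadows of spares. Measured from block $\rho_1+4(m-\ell)$, its new cells lie in blocks $-5$ to $-3$ and its old cells in blocks $-1$ to $1$. Two equations in one row have $\rho_1$ differing by a nonzero multiple of $8$. This proves the claim.

\medskip\noindent
\emph{(Step 3: the function $F^*$.)} Let $\mu^z_t(y)$ be the reference value of the label of $y$ at time $t$ in copy $z$, or zero if $y$ is unoccupied. In each segment, the old and new cells have equal total value. By the claim, along a row or column with a segment, the partial sums of $\mu^z_{t+1}-\mu^z_t$ are nonnegative. They vanish just before each segment and at its end.

For any row or column, let $\kappa^z_t\in[0,L]$ be the least nonnegative number whose addition makes all these partial sums nonnegative. It is zero on those with a segment. Define
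\[
f_z(x_1,x_2,t)=\sum_{y\leq(x_1,x_2)}\mu^z_t(y)+\sum_{t'<t}\Big(\sum_{i\leq x_1}\kappa^z_{t'}(\text{column }i)+\sum_{i\leq x_2}\kappa^z_{t'}(\text{row }i)\Big).
\]
Its second differences in directions $1,2$ are the numbers $\mu_t^z(y)$. Those in directions $2,3$ and $1,3$ are the partial sums along rows and columns, respectively, plus the corresponding $\kappa^z_t$. So $f_z$ is supermodular, and $0\leq f_z\leq3L^3\leq3N$.

Let $j_0$ and $j_1$ be the budgets whose edges run from time $0$ to $1$, and from time $4m+2$ to $4m+3$. If $h\equiv\epsilon\pmod 2$, then $f_{z_h}$ and $f_{z_{h+1}}$ have the same increments on the edges of $j_\epsilon$, because these depend only on the shared layer. Call the squares formed by such pairs of edges \emph{link squares}.

Let $|z|$ be the coordinate sum of $z$. Put $\psi^{j_\epsilon}=\psi_\epsilon$, and $\psi^j(z)=|z|$ for every other budget $j$ in an inner direction. If $j$ has income $\omega_{di}$, let $\mathbf 1_j(x)$ indicate $x_d\geq i$. For $x\in\{0,\dots,L\}^3$, set
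\[
F^*(x,z)=f_z(x)+6N\sum_{j\text{ inner}}\psi^j(z)\mathbf 1_j(x)+7N^2|z|^2.
\]
The sum of the first two terms lies in $[0,7N^2]$, so $0\leq F^*\leq N^5$. There are three kinds of mixed second difference to check.
\begin{itemize}
\item In two inner directions, they are those of $f_z$.
\item In two directions of $G'$, the last term contributes $14N^2$ and the others at least $-14N^2$.
\item For an inner edge $e$ of budget $j$ and an edge from $z$ to $z'$, the difference is $\Delta f_{z'}(e)-\Delta f_z(e)+6N(\psi^j(z')-\psi^j(z))$. This is zero on link squares. Elsewhere $\psi^j$ rises by at least one, so it is nonnegative.
\end{itemize}
Thus $F^*$ is supermodular. Let $Z$ consist of the link squares and of all squares in two inner directions on which $\Delta^2F^*=0$. Let $Q_0$ be the square of an occupied cell labeled $w_0$. Then (i) holds. So does (ii), since an edge has two other inner directions and lies in at most one link square.

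\medskip\noindent
\emph{(Step 4: reading the system from an integral function.)} Let $F:G\to\mathbb Z$. The \emph{reading} $\nu^z_t(y)$ is its second difference on cell $y$ at time $t$ in copy $z$. We define two kinds of error.

The error of a segment is the absolute difference between the total readings of its new and old cells, each taken at the time it is occupied. The sum of $\nu^z_{t+1}-\nu^z_t$ over the whole segment telescopes to a difference of $\Delta^2F$ on two squares, one at each end. Both are in $Z$, because the partial sums in Step 3 vanish there. The squares of unoccupied cells are also in $Z$. So the error is at most the sum of $|\Delta^2F|$ over the two end squares and the unoccupied cells of the segment at times $t$ and $t+1$.

A variable in a shared layer occupies the same cells in two copies, at time $1$ or at time $4m+2$. For each such cell, the absolute difference of the two readings is a link error. It is at most the sum of $|\Delta^2F|$ over six members of $Z$: the link squares at the four corners of the cell, and the cell itself in both copies at the adjacent empty time $0$ or $4m+3$.

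No member of $Z$ is used more than four times in these bounds. Hence all errors together are at most $4E(F)$.

For each variable, choose one occupied cell with its label, using $Q_0$ for $w_0$, and take the reading as its value. This defines an integral $(u,w)$. All occupied cells with one label are connected by segments of kinds (A) and (B) and by links. So any two of their readings differ by at most the total of these errors for that variable. The residual of an equation is therefore at most the error of its segment (C), plus one such total for each occurrence of a variable in it.

Each variable occurs at most four times, so these residuals sum to at most $16E(F)$. The reference value of $u_0$ is zero, so its square is in $Z$ and $|u_0|\leq E(F)$. Thus
\[
D_b(u,w)\leq17E(F).
\]
If $E(F)\leq\delta N$, this is at most $k/100$. Lemma \ref{arith} then gives $|w_0|\leq136E(F)$ or $|w_0|\geq2^{k/4}\geq2^{\delta N}$. Since $w_0=\Delta^2F(Q_0)$, this is (iii). \qed

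\end{document}
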